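# Risk Bounds for Label Distribution Learning via the Effective Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Known risk bounds for the maximum entropy model of *label distribution learning* (LDL) grow polynomially with the number $m$ of labels. We show that $m$ can be replaced by an *effective number of labels* $\kappa\le m$, which is essentially the sum over labels of their largest description degrees, and which can stay bounded as $m$ grows. Firstly, we bound the gap between the risk and the empirical risk $L_S$ by $\tilde O(\sqrt{\kappa L_S/n}+\kappa/n)$, uniformly over the model. For the unmodified model, $\kappa$ involves both the training labels and the predictions. After a simple capping of the output, it involves the training labels alone. Secondly, we determine the minimax excess risk up to absolute constants, with no logarithmic factor and no dependence on $m$. Thirdly, we exhibit problems on which a capped learner needs $O(\ln^3 m)$ examples, while every learner that outputs a maximum entropy model needs more than $m/2$. Error probability bounds for classification follow.

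## Introduction

Single-label and multi-label learning record which labels apply to an instance. Label distribution learning (Geng 2016) also records how much each label applies, by means of a probability vector of description degrees. In applications such as age estimation (Geng, Yin, and Zhou 2013) and head pose estimation (Geng and Xia 2014), there are many labels, and each label distribution is spread over many of them.

The generalization theory of LDL was started by (Wang and Geng 2019a). Their Theorem 7 concerns SA-ME, the maximum entropy model with Kullback-Leibler (KL) loss and a norm constraint on the weights of each label. It bounds the generalization gap by a term of order $m^{3/2}/\sqrt n$, and their Theorem 14 converts this into an error probability bound. General results on multi-output prediction lower the power of $m$ (Table 1). None of them uses the overlap between label distributions. For example, they all deteriorate when every label is split into equal copies.

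In this paper we measure the size of the label space by

$$\hat\kappa=\sum_{j=1}^m\max\Big\{\frac1m,\ \max_{i\le n}\eta_{ij}\Big\},$$

where $\eta_{ij}$ is the description degree of label $j$ for the $i$-th training instance. This number is at most $m$ and is unchanged by such splitting. For discretized Gaussian label distributions of width $s\in[1,m]$, it is $O(m/s)$, the ratio of range to width, however fine the grid. We write $\kappa_f\le m$ for the same sum when the maximum also runs over the outputs of a predictor $f$.

Table 1: Bounds on the generalization gap of SA-ME, without logarithmic factors. Here $\Lambda$ is the product of the norm bounds on weights and instances.

| Source | Bound |
|---|---|
| (Wang and Geng 2019a) | $\Lambda m^{3/2}/\sqrt n$ |
| (Lei et al. 2019; Foster and Rakhlin 2019) | $\Lambda\sqrt{m/n}$ |
| (Reeve and Kabán 2020) | $\Lambda\sqrt{mL_S/n}+\Lambda^2m/n$ |
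| Corollary 7, unmodified output | $\Lambda\sqrt{\kappa_fL_S/n}+\Lambda^2\kappa_f/n$ |
| Corollary 7, capped output | $\Lambda\sqrt{\hat\kappa L_S/n}+\Lambda^2\hat\kappa/n$ |

Our contributions are the following.

1) We prove a *uniform risk bound* in terms of the effective number of labels (Theorem 6). It covers SA-ME and neural networks under KL loss, and it gives an error probability bound (Theorem 11).
2) We show that *no learner that outputs a maximum entropy model* has a comparable guarantee in terms of $\hat\kappa$ (Theorem 8).
3) We show that the *minimax excess risk* is of order $\Lambda\sqrt{\kappa\min\{L,1\}/n}+\Lambda^2\kappa/n$ in high dimension, where $L$ bounds the best risk in the model, $\Lambda\ge2\ln\kappa$ and $n\ge\Lambda^2\kappa$ (Theorems 9 and 10).

We begin with related work and notation. Risk bounds and their optimality come next, followed by classification. Some proofs are placed in the appendices.

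## Related Work

The analysis of (Wang and Geng 2019a) rests on the vector contraction inequality of (Maurer 2016), and (Wang and Geng 2019b) continues the study of classification. Sharper tools use Lipschitzness in the sup-norm (Lei et al. 2019; Foster and Rakhlin 2019). The closest result to ours is that of (Reeve and Kabán 2020), which extends the optimistic rates of (Srebro, Sridharan, and Tewari 2010) to multi-output losses. We use their localization argument. The dependence on $L_S$ in our bounds is therefore known, and the new feature is the replacement of $m$. Bounds logarithmic in $m$ are available under a Frobenius norm constraint (Lei et al. 2019), but in the present model that norm can be $\Lambda\sqrt m$.

Other benefits of soft labels have been studied in distillation, including variance reduction (Menon et al. 2021) and faster rates on finite domains (Zhao and Zhu 2023). For logistic regression, leaving the model is known to improve the dependence on the norm (Foster et al. 2018). Our separation concerns the number of labels.

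Several ingredients come from other areas. The sum defining $\hat\kappa$ is an empirical Shtarkov sum (Shtarkov 1987), whose logarithm is also known as maximal leakage (Issa, Wagner, and Kamath 2020). Capping is the entropic projection used by (Warmuth and Kuzmin 2008). Our random label weights are those of the Poisson private representation (Liu et al. 2024), which builds on (Li and El Gamal 2018), and the invariance of their normalizer goes back to (Ruelle 1987). We use these weights to choose one small set of labels that serves all instances and predictors at once. In ordinary sampled softmax, by contrast, unbiased gradients require sampling from the prediction itself (Blanc and Rendle 2018).

## Preliminary

Let $m\ge2$ and $n\ge3$, and let $\mathcal P_m$ be the set of probability vectors on $[m]$. The training set $S=\{(x_i,\eta_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal P_m$. This includes the usual case where $\eta=\eta(x)$ is a function of $x$. For $f:\mathcal X\to\mathcal P_m$, put

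$$L_{\mathcal D}(f)=\mathbb E\,\mathrm{KL}(\eta,f(x)),\qquad L_S(f)=\frac1n\sum_{i=1}^n\mathrm{KL}(\eta_i,f(x_i)).$$

Inequalities between vectors are coordinatewise. The letters $C,c$ denote positive absolute constants, and suprema are assumed measurable. We often use Pinsker's inequality $\|\eta-p\|_1^2\le2\mathrm{KL}(\eta,p)$.

Let $\mathcal F=\mathrm{SF}\circ\mathcal H$, where SF is the softmax function and $\mathcal H$ is a class of maps $\mathcal X\to[-\Lambda,\Lambda]^m$ with $\Lambda\ge1$. Put $b=\ln m+2\Lambda$. Let $\mathcal H_j$ be the class of $j$-th outputs. We assume that, for some $V\ge\Lambda^2$, its sup-norm covering numbers on any $n$ points satisfy

$$\ln N_\infty(\mathcal H_j,\varepsilon)\le V/\varepsilon^2\qquad(j\in[m],\ \Lambda/\sqrt n\le\varepsilon\le\Lambda).\tag{1}$$

We need two standard facts about independent Rademacher variables $\epsilon_i$.

**Lemma 1.** (Srebro, Sridharan, and Tewari 2010; Boucheron, Lugosi, and Massart 2013) *Let $A\subset\mathbb R^n$ have Euclidean diameter at most $R$ and covering numbers $N_2(A,s)$. Let $U=\sup_{a\in A}\sum_i\epsilon_ia_i$. For $0<\alpha\le R$ and $\theta\ge0$,*

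$$\mathbb EU\le C\Big(\alpha\sqrt n+\int_\alpha^R\sqrt{\ln N_2(A,s)}\,ds\Big),\qquad \ln\mathbb Ee^{\theta(U-\mathbb EU)}\le2\theta^2\sup_{a\in A}\|a\|_2^2.$$

## Risk Bounds for Softmax Models

We first define capping. We then reduce the KL loss to a loss on a few random labels, and derive the risk bound from this reduction.

### Capping

A *cap* is a vector $q\in[1/m,1]^m$. Its mass is $|q|=\sum_jq_j$, and the *overflow* of $\eta\in\mathcal P_m$ is $\mu_q(\eta)=\sum_j(\eta_j-q_j)_+$. The empirical cap is $\hat q_j=\max\{1/m,\max_i\eta_{ij}\}$, so that $\hat\kappa=|\hat q|$. For a positive $f\in\mathcal P_m$, define

$$\mathrm{Cap}_q(f)_j=\min\{q_j,tf_j\},$$

where $t\ge1$ is the smallest number for which these entries sum to one. If $f\le q$, then $\mathrm{Cap}_q(f)=f$. For a predictor $f$, write $f^q(x)=\mathrm{Cap}_q(f(x))$.

**Lemma 2.** *Let $z\in[-\Lambda,\Lambda]^m$, $f=\mathrm{SF}(z)$ and $p=\mathrm{Cap}_q(f)$. All entries of $f$ and $p$ are at least $e^{-b}$. Moreover, $f=\mathrm{SF}(\ln p+v)$ for some $v\in[0,2\Lambda]^m$ such that*

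$$\langle p-\eta,v\rangle\ge-2\Lambda\mu_q(\eta)\quad\text{for all }\eta\in\mathcal P_m.$$

*Proof.* We have $f_j\ge e^{-b}$ and $p_j\ge\min\{1/m,f_j\}$. At $t_0=1/(m\min_jf_j)$, every $\min\{q_j,t_0f_j\}$ is at least $1/m$. Thus $t$ exists, $t\le t_0$, and $tf_j\le e^{2\Lambda}/m\le e^{2\Lambda}q_j$. Take $v_j=\ln(tf_j/p_j)\in[0,2\Lambda]$. Since $v_j>0$ forces $p_j=q_j$, we have $\langle p-\eta,v\rangle=\sum_j(q_j-\eta_j)v_j\ge-2\Lambda\mu_q(\eta)$. □

A new label distribution overflows the empirical cap only slightly on average.

**Lemma 3.** *Let $\bar\mu=\mathbb E[\mu_{\hat q}(\eta)\mid S]$ for a new example $(x,\eta)$. With probability at least $1-\delta$, $n\bar\mu\le2(\hat\kappa+\ln(1/\delta))$.*

*Proof.* Let $q^t$ be the empirical cap of the first $t$ examples, with $q^0_j=1/m$. Put $X_t=\mu_{q^{t-1}}(\eta_t)=|q^t|-|q^{t-1}|\in[0,1]$, and let $E_t$ be its mean given the past. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp\sum_t(E_t/2-X_t)\le1$. Also $E_t\ge\bar\mu$ and $\sum_tX_t\le\hat\kappa$. Markov's inequality gives the claim. □

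### Label Sparsification

Put $\beta=2\ln n$ and $G=b+\beta$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. A *pattern* of length $K$ is a sequence $\omega=(j_k,c_k)_{k\le K}$ with $j_k\in[m]$ and $c_k\in\{1/m,2/m,\dots,1\}$. For $r\in\mathcal P_m$, let $T_\omega r$ be the distribution on $[K]$ with weights proportional to $(r_{j_k}/(c_k\Gamma_k))^\beta$. Define

$$\phi_\omega(\eta,z)=\frac1\beta\mathrm{KL}\big(T_\omega\eta,T_\omega\mathrm{SF}(z)\big),\qquad\ell_\omega=\min\{\phi_\omega,G\},$$

with $\phi_\omega=0$ if all $\eta_{j_k}$ vanish.

The function $\phi_\omega(\eta,\cdot)$ depends only on $z_{j_1},\dots,z_{j_K}$. Outside the case just mentioned, its derivative in a direction $y$ is $\sum_k(T_\omega\mathrm{SF}(z)-T_\omega\eta)_k\,y_{j_k}$. Its second derivative is $\beta$ times the variance of $y_{j_k}$ under $T_\omega\mathrm{SF}(z)$, so it is convex. A nonnegative function $\varphi$ on $\mathbb R$ with $\varphi''\le\beta$ satisfies $(\varphi')^2\le2\beta\varphi$. Therefore

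$$\Big|\sqrt{\ell_\omega(\eta,z)}-\sqrt{\ell_\omega(\eta,z')}\Big|\le\sqrt{\beta/2}\,\max_{k\le K}|z_{j_k}-z'_{j_k}|.\tag{2}$$

For a short random pattern, the mean of this loss lies, up to small errors, between the capped and the uncapped KL loss.

**Theorem 4.** *Let $Q$ be a cap whose entries are multiples of $1/m$, and let $K=\lceil6\beta|Q|\rceil$. Draw $J_k$ i.i.d. from $Q/|Q|$, independently of $\Gamma$, and let $\omega=(J_k,Q_{J_k})_{k\le K}$. Let $\eta\le Q$ be a label distribution, $q\le Q$ a cap, and $z\in[-\Lambda,\Lambda]^m$. With $f=\mathrm{SF}(z)$ and $p=\mathrm{Cap}_q(f)$,*

$$\mathrm{KL}(\eta,p)-2\Lambda\mu_q(\eta)-\frac{33G}n\ \le\ \mathbb E\,\ell_\omega(\eta,z)\ \le\ \mathrm{KL}(\eta,f)+\frac{33G}n.$$

*Proof.* Firstly, we derive an exact identity for an infinite i.i.d. sequence $(J_k)$. For $r\in\mathcal P_m$, put

$$\gamma^r_k=\frac{\Gamma_kQ_{J_k}}{|Q|\,r_{J_k}},\quad N_r=\Big(\sum_k(\gamma_k^r)^{-\beta}\Big)^{1/\beta},\quad\pi^r_k=(\gamma^r_kN_r)^{-\beta},\quad\rho_r=\sum_{k>K}\pi^r_k.$$

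Then $T_\omega r$ is $\pi^r$ conditioned on $[K]$. By the marking and mapping theorems (Kingman 1993), the finite points $\gamma^r_k$ form a unit-rate Poisson process with independent marks $J_k$ of law $r$. Hence the law of $N_r$ does not depend on $r$, and

$$\mathbb E\sum_k\pi^r_k\,y_{J_k}=\langle r,y\rangle\qquad(y\in\mathbb R^m).\tag{3}$$

For $s\ge0$, the first point shows that $\mathbb P(N_r<e^{-s})\le\exp(-e^s)\le e^{-s}$. We also have $\mathbb P(N_r>e^s)\le2e^{-s}$. Indeed, $N_r^2\le\sum_k(\gamma_k^r)^{-2}$, there is a point below $e^{-s}$ with probability at most $e^{-s}$, and the points above $e^{-s}$ contribute $e^s$ to this sum in expectation. So $\ln N_r$ is integrable, and $Y_r=(\ln(N_r/N_\eta))_+$ satisfies $\mathbb P(Y_r>s)\le3e^{-s/2}$. It follows that

$$\mathbb EY_r^2\le24,\qquad\mathbb E(Y_r-\beta)_+\le6/n.\tag{4}$$

For $r\in\{f,p\}$ and $\pi^\eta_k>0$, Lemma 2 gives

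$$\frac1\beta\ln\frac{\pi^\eta_k}{\pi^r_k}=\ln\frac{\eta_{J_k}}{r_{J_k}}+\ln\frac{N_r}{N_\eta}\le b+Y_r.\tag{5}$$

The term $\ln(N_r/N_\eta)$ has mean zero. By Eq. (3),

$$\mathbb E\,\mathrm{KL}(\pi^\eta,\pi^r)=\beta\,\mathrm{KL}(\eta,r).\tag{6}$$

Secondly, we bound the discarded mass when $r\le Q$. In this case $\gamma^r_k\ge\Gamma_k/|Q|$. The Chernoff bound gives

$$\mathbb P(\Gamma_K<e\beta|Q|)\le e^{(e-1)e\beta|Q|-K}\le e^{-\beta},$$

and $\mathbb P(\min_k\gamma^r_k>\beta)=e^{-\beta}$. Outside these two events, $\rho_r\le\sum_{k:\gamma^r_k>e\beta}(\beta/\gamma_k^r)^\beta$. The last sum has mean $e^{1-\beta}\beta/(\beta-1)\le2e^{1-\beta}$. Thus

$$\mathbb E\rho_r^2\le\mathbb E\rho_r\le8/n^2\qquad(r\in\{\eta,p\}).\tag{7}$$

Next, put $\psi(z)=(1-\rho_\eta)\phi_\omega(\eta,z)$, so that

$$\min\{\psi(z),G\}\le\ell_\omega(\eta,z)\le\psi(z)+G\rho_\eta.$$

By the chain rule for KL divergence and Eq. (5),

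$$\psi(z)\le\beta^{-1}\mathrm{KL}(\pi^\eta,\pi^f)\le b+Y_f.$$

Eqs. (6) and (7) now give the upper bound of the theorem, and Eq. (4) gives $\mathbb E\ell_\omega(\eta,z)\ge\mathbb E\psi(z)-6/n$.

Finally, we bound $\psi(z)$ from below. Take $v$ from Lemma 2. Then $\psi(z)=\psi(\ln p+v)$, and convexity yields

$$\begin{aligned}\psi(z)-\psi(\ln p)&\ge\sum_{k\le K}\Big(\frac{1-\rho_\eta}{1-\rho_p}\pi^p_k-\pi^\eta_k\Big)v_{J_k}\\&\ge\sum_{k\ge1}(\pi^p_k-\pi^\eta_k)v_{J_k}-2\Lambda(\rho_p+\rho_\eta).\end{aligned}$$

With $u=\ln\frac{1-\rho_\eta}{1-\rho_p}$ and the convention $0\ln0=0$,

$$\beta\psi(\ln p)=\mathrm{KL}(\pi^\eta,\pi^p)-\sum_{k>K}\pi^\eta_k\ln\frac{\pi^\eta_k}{\pi^p_k}-(1-\rho_\eta)u.$$

By Eq. (5), the sum over $k>K$ is at most $\rho_\eta\beta(b+Y_p)$, and $u\le\beta(b+Y_p)$. If $u>0$, then

$$(1-\rho_\eta)u\le u\le\rho_pu+(1-\rho_p)(e^u-1)\le\rho_p\beta(b+Y_p)+\rho_p.$$

The resulting bound on $(1-\rho_\eta)u$ is trivial if $u\le0$. Combining these estimates with Eqs. (3) and (6),

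$$\mathbb E\psi(z)\ge\mathrm{KL}(\eta,p)+\langle p-\eta,v\rangle-\mathbb E\big[(\rho_p+\rho_\eta)(2b+1+Y_p)\big].$$

By Cauchy-Schwarz and Eqs. (4) and (7), the last expectation is at most $6(2b+6)/n$. Since $12b+42\le33G$, Lemma 2 completes the proof. □

### Uniform Risk Bound

A loss on $K$ labels has complexity proportional to $K$. We express this through the offset process of (Liang, Rakhlin, and Sridharan 2015), and prove it in the appendices.

**Lemma 5.** *Fix $S$, $\Gamma$ and a pattern $\omega$ of length $K$. Let $0<\lambda\le1$, $\theta=\lambda/(16G)$ and $D_K=G+C\beta KV\ln^2n$. Then*

$$\mathbb E_\epsilon\exp\Big(\theta\sup_{h\in\mathcal H}\sum_{i=1}^n(\epsilon_i-\lambda)\,\ell_\omega(\eta_i,h(x_i))\Big)\le2e^{D_K/G}.$$

We can now state the main result. The cap in it may depend on both the sample and the predictor.

**Theorem 6.** *Assume Eq. (1), and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ and every cap $q\ge\hat q$ satisfy*

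$$L_{\mathcal D}(f^q)\le L_S(f)+\sqrt{L_S(f)\Delta_q}+\Delta_q,\qquad\Delta_q=\frac{CV\ln^4(mn)}{n}\Big(|q|+\ln\frac1\delta\Big).\tag{8}$$

*Proof.* Fix $\lambda\in\{2^{-1},\dots,2^{-n}\}$, and let $\theta=\lambda/(16G)$. Let $S'=\{(x_i',\eta_i')\}$ be an independent copy of $S$. For each pattern define

$$Z_\omega=\sup_{h\in\mathcal H}\sum_i\big[(1-\lambda)\ell_\omega(\eta'_i,h(x'_i))-(1+\lambda)\ell_\omega(\eta_i,h(x_i))\big].$$

Swapping the $i$-th examples of $S$ and $S'$ according to a random sign $\epsilon_i$ preserves the law of $Z_\omega$. The swapped variable is at most the sum of two suprema as in Lemma 5, one on $S'$ with signs $\epsilon_i$ and one on $S$ with signs $-\epsilon_i$. By Cauchy-Schwarz, $\mathbb E_{S,S'}e^{\theta Z_\omega/2}\le2e^{D_K/G}$ for every $\Gamma$. Put

$$Z=\mathbb E_\Gamma\sup_{K\ge1}\ \max_{\omega\text{ of length }K}\Big[Z_\omega-\frac{32}\lambda(D_K+3KG\ln m)\Big].$$

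There are $m^{2K}$ patterns of length $K$. By Jensen's inequality,

$$\mathbb E_S\exp\big(\tfrac\theta2\mathbb E_{S'}Z\big)\le\sum_{K\ge1}2m^{2K}m^{-3K}\le2.$$

Apply Markov's inequality, a union bound over $\lambda$, and Lemma 3. With probability at least $1-\delta$, for all $n$ values of $\lambda$,

$$\mathbb E_{S'}Z\le\frac{32G}\lambda\ln\frac{4n}\delta,\qquad n\bar\mu\le2\Big(\hat\kappa+\ln\frac2\delta\Big).\tag{9}$$

Fix such an $S$, and then fix $f\in\mathcal F$ and $q\ge\hat q$. Given $S'$, let $Q$ be the smallest cap with entries in $\frac1m\mathbb Z$ that dominates $q$ and all $\eta_i'$. It dominates all $\eta_i$ as well, and

$$|Q|\le|q|+1+\sum_i\mu_{\hat q}(\eta'_i).$$

We apply Theorem 4 with this $Q$ to all $2n$ examples. Its pattern has length $K\le7\beta|Q|$, so $D_K+3KG\ln m\le CV|Q|\ln^4(mn)$. Hence

$$\begin{aligned}&(1-\lambda)\sum_i\mathrm{KL}(\eta_i',f^q(x_i'))-(1+\lambda)nL_S(f)\\&\qquad\le\mathbb E_{\Gamma,\omega}Z_\omega+66G+2\Lambda\sum_i\mu_q(\eta'_i)\\&\qquad\le Z+\frac{CV|Q|\ln^4(mn)}\lambda+66G+2\Lambda\sum_i\mu_{\hat q}(\eta_i').\end{aligned}$$

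Take the expectation over $S'$, and use Eq. (9), $\hat\kappa\le|q|$ and $G\le CV\ln(mn)$. This gives

$$(1-\lambda)L_{\mathcal D}(f^q)\le(1+\lambda)L_S(f)+\Delta'/\lambda,$$

where $\Delta'\ge b/n$ has the same form as $\Delta_q$. Thus $L_{\mathcal D}(f^q)\le(1+4\lambda)L_S(f)+2\Delta'/\lambda$.

Let $\lambda^*=\min\{1/2,\sqrt{\Delta'/L_S(f)}\}$. Since $L_S(f)\le b$, our grid contains a value in $[\lambda^*/2,\lambda^*]$. That value gives Eq. (8) with $\Delta_q=64\Delta'$. □

### SA-ME and Neural Networks

For SA-ME, rescale so that $\mathcal X$ is the unit ball of $\mathbb R^d$ and $h_j(x)=w_j\cdot x$ with $\|w_j\|_2\le\Lambda$. Theorem 4 of (Zhang 2002) gives $\ln N_\infty(\mathcal H_j,\varepsilon)\le C(\Lambda/\varepsilon)^2\ln(n\Lambda/\varepsilon)$ for $\varepsilon\le\Lambda$. So Eq. (1) holds with $V=C\Lambda^2\ln n$. Define

$$\kappa_f=\sum_{j=1}^m\max\{\hat q_j,\ \sup_xf_j(x)\}\le\min\{m,\ \hat\kappa+e^{2\Lambda}\},$$

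where $x$ ranges over the support of the instance distribution.

**Corollary 7.** *For SA-ME, let $\Delta(\kappa)=C\Lambda^2\ln^5(mn)(\kappa+\ln(1/\delta))/n$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\begin{aligned}L_{\mathcal D}(f)&\le L_S(f)+\sqrt{L_S(f)\Delta(\kappa_f)}+\Delta(\kappa_f),\\L_{\mathcal D}(f^{\hat q})&\le L_S(f)+\sqrt{L_S(f)\Delta(\hat\kappa)}+\Delta(\hat\kappa).\end{aligned}$$

*Proof.* Apply Theorem 6 with $q_j=\max\{\hat q_j,\sup_xf_j(x)\}$, for which $f^q=f$ almost surely, and with $q=\hat q$. □

When the effective number of labels is of order $m$, this recovers the bound of (Reeve and Kabán 2020) with additional logarithmic factors. In general it reduces the complexity term by the factor $m/\kappa_f$ or $m/\hat\kappa$, up to those logarithms.

Theorem 6 also covers the three-layer network of the AA-BP algorithm (Geng 2016), evaluated with KL loss. Let $h_j(x)=\sum_iw_{ji}\sigma(v_i\cdot x)$ with $\|w_j\|_1\le B_1$ and $\|v_i\|_2\le B_0$, where $\sigma$ is $L_\sigma$-Lipschitz and $\sigma(0)=0$. Put $\Lambda=\max\{1,L_\sigma B_0B_1\}$. The Rademacher complexity of $\mathcal H_j$ on any $k$ points is at most $C\Lambda/\sqrt k$ (Bartlett and Mendelson 2002), so its fat-shattering dimension at scale $\varepsilon$ is at most $C\Lambda^2/\varepsilon^2$. By (Alon et al. 1997), $\ln N_\infty(\mathcal H_j,\varepsilon)\le C(1+\mathrm{fat}_{\varepsilon/4})\ln^2(n\Lambda/\varepsilon)$. Thus Eq. (1) holds with $V=C\Lambda^2\ln^2n$.

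The first inequality of Corollary 7 is false with $\hat\kappa$ in place of $\kappa_f$. The next theorem, proved in the appendices, shows that no choice of regularizer or training method repairs this.

**Theorem 8.** *For every $m\ge6$ there is a family of distributions with $\eta=f^*(x)\le e^2/m$, where $f^*$ belongs to SA-ME with $\Lambda\le C\ln^{3/2}m$, such that the following holds. If $n\le m/2$, every learner that outputs a predictor $x\mapsto\mathrm{SF}(Wx)$, with $W$ of any norm, has expected risk at least $c$ on some member of the family.*

On this family $\hat\kappa\le e^2$, and empirical risk minimizers have $L_S=0$. After capping, all of them have risk $O(\ln^8(mn)/n)$ at any fixed confidence level. The learner below has expected risk $O(\ln^3m/n)$.

### Minimax Rate

For one specific learner, all logarithmic factors can be removed. It combines capping with the adaptive step sizes of (Duchi, Hazan, and Singer 2011), taken separately for each label.

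Start from $W^1=0$, and let $q^t$ be as in the proof of Lemma 3. In round $t$, put

$$f_t(x)=\mathrm{Cap}_{q^{t-1}}(\mathrm{SF}(W^tx)),\qquad p_t=f_t(x_t),\qquad g_{tj}=(p_{tj}-\eta_{tj})x_t.$$

Let $w_j^{t+1}$ be the projection of

$$w^t_j-\sqrt2\Lambda\, g_{tj}\Big/\Big(\sum_{s\le t}\|g_{sj}\|_2^2\Big)^{1/2}$$

onto the ball of radius $\Lambda$, with $0/0=0$. The output is $\hat f=\frac1n\sum_tf_t$.

**Theorem 9.** *For SA-ME, let $L=\inf_{f\in\mathcal F}L_{\mathcal D}(f)$ and $\bar\kappa=\mathbb E\hat\kappa$. Then*

$$\mathbb EL_{\mathcal D}(\hat f)\le L+8\Lambda\sqrt{\frac{\bar\kappa\min\{L,1\}}n}+\frac{20\Lambda^2\bar\kappa}n.$$

*Proof.* Fix $f(x)=\mathrm{SF}(Wx)$ in $\mathcal F$, and let $M=\sum_t\mathrm{KL}(\eta_t,p_t)$. By Lemma 2, $W^tx_t$ equals $\ln p_t+v_t$ up to a constant shift. Hence

$$\langle p_t-\eta_t,(W^t-W)x_t\rangle=\mathrm{KL}(\eta_t,p_t)-\mathrm{KL}(\eta_t,f(x_t))+\mathrm{KL}(p_t,f(x_t))+\langle p_t-\eta_t,v_t\rangle.$$

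The last term is at least $-2\Lambda(|q^t|-|q^{t-1}|)$. The standard regret bound for these step sizes (Orabona 2019) is

$$\sum_t\langle g_{tj},w_j^t-w_j\rangle\le2\sqrt2\Lambda\Big(\sum_t\|g_{tj}\|_2^2\Big)^{1/2}.$$

Summing over $j$ and applying Cauchy-Schwarz with weights $\hat q_j$, we obtain

$$M\le nL_S(f)+2\Lambda\hat\kappa+2\sqrt2\Lambda\Big(\hat\kappa\sum_{t,j}\frac{(p_{tj}-\eta_{tj})^2}{\hat q_j}\Big)^{1/2}.$$

Here $\hat q_j\ge\max\{p_{tj},\eta_{tj}\}$. The sum $\sum_j(p_j-\eta_j)^2/\max\{p_j,\eta_j\}$ is at most $2\mathrm{KL}(\eta,p)$, by Taylor's formula for $x\ln x$. It is also at most $\|p-\eta\|_1\le2$. Therefore

$$M\le nL_S(f)+2\Lambda\hat\kappa+4\Lambda\sqrt{\hat\kappa\min\{M,n\}}.$$

Let $E=(\mathbb EM/n-L)_+$ and $\varepsilon=\Lambda^2\bar\kappa/n$. Taking expectations with Cauchy-Schwarz, and then the infimum over $f$, gives

$$E\le2\varepsilon+4\sqrt{\varepsilon(\min\{L,1\}+E)}\le10\varepsilon+4\sqrt{\varepsilon\min\{L,1\}}+E/2.$$

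Since $f_t$ depends only on earlier examples, convexity of KL gives $\mathbb EL_{\mathcal D}(\hat f)\le\mathbb EM/n$. The theorem follows. □

Let $\mathfrak D(\kappa,L)$ consist of the distributions for which $\inf_{\mathcal F}L_{\mathcal D}\le L$ and $\eta$ lies almost surely below some fixed cap of mass at most $\kappa$. Then $\bar\kappa\le\kappa$. Theorem 9 is optimal on this class, although the learner knows neither $\kappa$ nor $L$.

**Theorem 10.** *Let $4\le\kappa\le m$, $\Lambda\ge2\ln\kappa$, $n\ge\Lambda^2\kappa$, $d\ge4n$ and $L\ge0$. For every learner $\hat f$ there is $\mathcal D\in\mathfrak D(\kappa,L)$ with*

$$\mathbb EL_{\mathcal D}(\hat f)-\inf_{\mathcal F}L_{\mathcal D}\ge c\Big(\Lambda\sqrt{\frac{\kappa\min\{L,1\}}n}+\frac{\Lambda^2\kappa}n\Big).$$

The proof is in the appendices. The second term is obtained with $\eta$ a function of $x$, and the first with noisy label distributions.

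## Error Probability Bounds for Classification

Suppose now that $\eta=\eta(x)$ is the conditional distribution of the class $y$. Let $g(p)=\arg\max_jp_j$, and let $L^*$ be the Bayes error. The plug-in inequality (Wang and Geng 2019a, Theorem 9) states that

$$\mathbb P(g(f(x))\ne y)-L^*\le\mathbb E\|\eta(x)-f(x)\|_1.$$

By Pinsker's and Jensen's inequalities, the right-hand side is at most $\sqrt{2L_{\mathcal D}(f)}$.

**Theorem 11.** *Assume Eq. (1). With probability at least $1-2\delta$, every $f\in\mathcal F$ and every cap $q\ge\hat q$ satisfy*

$$\mathbb P(g(f^q(x))\ne y)\le1-\frac1n\sum_{i=1}^n\max_j\eta_{ij}+\sqrt{2L_S(f)}+\sqrt{2\Delta_q}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*Proof.* Eq. (8) implies $\sqrt{L_{\mathcal D}(f^q)}\le\sqrt{L_S(f)}+\sqrt{\Delta_q}$. Combine this with the plug-in inequality, and apply Hoeffding's inequality to $L^*=1-\mathbb E\max_j\eta_j$. □

For SA-ME, the complexity term in Theorem 14 of (Wang and Geng 2019a) is of order $(\Lambda^2m^3/n)^{1/4}$. Here it is $\tilde O(\Lambda\sqrt{\kappa_f/n})$ for the unmodified classifier and $\tilde O(\Lambda\sqrt{\hat\kappa/n})$ for the capped one.

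## Conclusion

The sample size needed to compete with the maximum entropy model is governed by the effective number of labels, which can be computed from the training set. This holds uniformly over the model up to logarithmic factors, and at the exact minimax rate for a one-pass learner. In the worst case, the gain requires leaving the model, and capping is enough for this. We have not determined the best logarithmic factor in Theorem 6, nor the minimax rate when $\Lambda<2\ln\kappa$.

## Appendices

### Proof of Lemma 5

Let $A_r$ be the set of loss vectors $a=(\ell_\omega(\eta_i,h(x_i)))_{i\le n}$ with $\sum_ia_i\le r$, and let $U_r=\sup_{a\in A_r}\sum_i\epsilon_ia_i$. Empty sets are omitted below.

Suppose that $a,a'\in A_r$ come from maps that differ by at most $2\varepsilon$ on the sample and on the labels of $\omega$. By Eq. (2),

$$\|a-a'\|_2\le\|\sqrt a-\sqrt{a'}\|_\infty\,\|\sqrt a+\sqrt{a'}\|_2\le s\varepsilon,\qquad s=2\sqrt{2\beta r}.$$

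So $A_r$ has diameter at most $s\Lambda$. Products of the covers in Eq. (1) give $\ln N_2(A_r,s\varepsilon)\le KV/\varepsilon^2$ for $\Lambda/\sqrt n\le\varepsilon\le\Lambda$. Lemma 1 with $\alpha=s\Lambda/\sqrt n$ yields

$$\mathbb EU_r\le Cs(\Lambda+\sqrt{KV}\ln n)\le\sqrt{D_Kr}.$$

Also $\|a\|_2^2\le Gr$ on $A_r$. For $r\ge r_0=64D_K/\lambda^2$, Lemma 1 therefore gives

$$\mathbb Ee^{\theta U_r}\le\exp\big(\theta\sqrt{D_Kr}+2\theta^2Gr\big)\le e^{\theta\lambda r/4}.$$

The set $A_{r_0}$ contributes at most $e^{\theta\lambda r_0/4}=e^{D_K/G}$ to the expectation in the lemma. For $k\ge1$ and $r=2^kr_0$, the set $A_r\setminus A_{r/2}$ contributes at most

$$e^{\theta\lambda r/4-\theta\lambda r/2}=e^{-2^kD_K/G}\le e^{-2^k}.$$

These last terms sum to less than one. □

### Proof of Theorem 8

Let $A=60\ln m$ and $d_0=\lceil4A^2\ln m\rceil$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_m\in\{\pm1\}^{d_0}$ with $|v_j\cdot v_l|\le d_0/A$ for $j\ne l$. Extend the standard basis $e_1,\dots,e_{d_0}$ by orthonormal vectors $u_1,\dots,u_m$. For $s\in\{\pm1\}^m$, put

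$$a_j=\frac A{d_0}v_j+\frac{s_j}2u_j,\qquad w_l=v_l-2As_lu_l.$$

The instance is uniform on $\{e_r\}$ with probability $1/2$, and uniform on $\{a_j\}$ otherwise. Its label distribution is $\eta(x)=\mathrm{SF}((w_l\cdot x)_l)$.

We have $\|a_j\|_2\le1$ and $\|w_l\|_2^2=d_0+4A^2$. Since $w_j\cdot a_j=0$, all scores lie in $[-1,1]$. So all description degrees lie in $[e^{-2}/m,e^2/m]$. The vectors $\eta(e_r)$ and $\eta(a_j)$ do not depend on $s$.

Draw $s$ uniformly, and condition on the sample and on the output $\hat f$. Let $y_l$ consist of the first $d_0$ coordinates of the $l$-th learned weight vector. Adding a common vector to all weights does not change $\hat f$, so we may assume

$$y_{lr}-v_{lr}=\ln\big(\hat f_l(e_r)/\eta_l(e_r)\big).$$

Let $\zeta_l=\|y_l-v_l\|_1/d_0$, let $\zeta$ be the average of the $\zeta_l$, and let $E$ be the average KL loss on $\{e_r\}$. For positive probability vectors,

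$$\sum_l\eta_l\Big|\ln\frac{p_l}{\eta_l}\Big|=\mathrm{KL}(\eta,p)+2\sum_l\eta_l\Big(\ln\frac{p_l}{\eta_l}\Big)_+\le\mathrm{KL}(\eta,p)+\|p-\eta\|_1.$$

Hence $\zeta\le e^2(E+\sqrt{2E})$. If $\zeta>1/16$, the risk is at least $E/2\ge c$.

Suppose instead that $\zeta\le1/16$. Then at least $m/4$ indices $j$ have $\zeta_j\le1/4$ and $a_j$ absent from the sample. For such $j$, the sign $s_j$ is still uniform. The conditional mean of the learned score vector at $a_j$ is therefore $z$, where $z_l=(A/d_0)\,y_l\cdot v_j$. We have

$$z_j\ge A-A\zeta_j\ge\frac{3A}4,\qquad\frac1m\sum_lz_l\le\frac Am+1+A\zeta\le\frac A2.$$

By convexity, the conditional expected loss at $a_j$ is at least

$$\mathrm{KL}(\eta(a_j),\mathrm{SF}(z))\ge\frac{e^{-2}}m\sum_l\Big(\ln\sum_ie^{z_i}-z_l\Big)-\ln m\ge\frac{A}{4e^2}-\ln m\ge\ln m.$$

The conditional expected risk is then at least $(\ln m)/8$. In both cases it is at least $c$, so some $s$ has the required property. □

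### Proof of Theorem 10

We use Assouad's method, placing a copy of the orthogonal design of (Srebro, Sridharan, and Tewari 2010) on each block of labels.

Let $k=\lfloor\kappa/4\rfloor$ and $r=\lfloor m/(2k)\rfloor$, so that $k\ge\kappa/8$ and $m\le4kr$. Choose $2k$ disjoint sets $I_a^\pm$, $a\in[k]$, of $r$ labels each. For an integer $N$ chosen below, put $\theta=\Lambda/(2\sqrt N)$ and $\tau=\tanh\theta$. The instance is uniform on the points

$$x_{ai}=(e_a+e_{ai})/\sqrt2\qquad(a\in[k],\ i\in[N]),$$

where all $e_a,e_{ai}$ are orthonormal. Both of our choices have $N\le3n/k$, so $d\ge4n$ suffices. For signs $s=(s_{ai})$, let $f_s$ have the weights

$$w_j=\sqrt2\Big(e_a\ln k\pm\theta\sum_is_{ai}e_{ai}\Big)\qquad(j\in I_a^\pm),$$

and $w_j=0$ for the remaining labels. Then $\|w_j\|_2\le\Lambda$.

At $x_{ai}$, the normalizer of $f_s$ is $Z=2kr\cosh\theta+m-2r\ge m$. The sets $I_a^\pm$ receive the masses $M(1\pm\tau s_{ai})/2$, where $M=2kr\cosh\theta/Z\ge1/3$.

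Fix $\sigma\in[\tau,1]$. Given $x_{ai}$, draw a sign $\xi$ with mean $s_{ai}\tau/\sigma$. Let $\eta$ spread the masses $M(1\pm\sigma\xi)/2$ uniformly over $I_a^\pm$, and agree with $f_s(x_{ai})$ elsewhere. Then $\eta$ lies below the cap that equals $1/r$ on the chosen sets and $1/m$ elsewhere. The mass of this cap is at most $2k+1\le\kappa$.

Since $\mathbb E[\eta\mid x]=f_s(x)$, the excess risk of any $\hat f$ is $\mathbb E_x\mathrm{KL}(f_s(x),\hat f(x))$. Comparing $f_s$ with the predictor that splits $M$ equally, and bounding KL by $\chi^2$, gives $L_{\mathcal D}(f_s)\le\sigma^2$. If $\sigma=\tau$, then $\eta=f_s(x)$ and $L_{\mathcal D}(f_s)=0$.

Flipping $s_{ai}$ moves $f_s(x_{ai})$ by $2M\tau$ in $\ell_1$. By Pinsker's inequality, the two excess losses of any prediction at $x_{ai}$ sum to at least $M^2\tau^2$. Suppose that $\theta\le1$ and that each flip changes the law of the sample by at most $1/2$ in total variation. Then the expected excess risk, averaged over $s$, is at least $M^2\tau^2/4\ge c\theta^2$. We make two choices of the parameters.

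Firstly, take $\sigma=\tau$ and $N=\lceil2n/k\rceil$. A given point is sampled with probability at most $1/2$, which bounds the total variation. Also $\Lambda^2k/(12n)\le\theta^2\le1$. This gives the lower bound $c\Lambda^2\kappa/n$, and proves the theorem when $\min\{L,1\}\le\Lambda^2k/n$.

Otherwise, take $\sigma^2=\min\{L,1\}$ and $N=\lceil2\Lambda\sqrt{n/k}/\sigma\rceil$. Then

$$\frac{\Lambda\sigma}{16}\sqrt{\frac kn}\le\theta^2\le\frac{\sigma^2}8.$$

Signs with means $\pm\rho$, $0\le\rho\le1/2$, have KL divergence at most $3\rho^2$. The two sample laws related by a flip therefore have KL divergence at most $3n\theta^2/(kN\sigma^2)\le3/16$, and total variation at most $1/2$. This gives the lower bound $c\Lambda\sigma\sqrt{\kappa/n}$, which in this case dominates $\Lambda^2\kappa/n$ up to a constant. □
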